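# Exponential Decay of Safety Regret for Controllable Nonlinear Systems with Random Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that previews the next $p$ disturbances may fail where a clairvoyant controller, which knows all of them, stays safe. For linear systems with convex constraints, an optimistic measure of this gap is known to decay exponentially in $p$. With nonconvex constraints, the worst-case gap may never close. We prove two exponential laws for nonlinear systems with nonconvex constraints and random disturbances.

The first concerns additive disturbances whose density is bounded below on a compact set fixed by the system, such as nondegenerate Gaussian noise. It assumes a controllable linearization on a dense set of trajectories, a regular compact safe set, and a nondegeneracy condition at an extreme point of the dynamics. Given that the clairvoyant can stay safe for $T$ steps, every controller that keeps a safe plan as far as its preview allows does so with probability at least $(1-C\theta^p)^T$ for large $p$, where $\theta<1$. No terminal set or constraint margin is needed.

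The second allows any bounded i.i.d. disturbance and assumes a controllable linearization along all safe trajectories. The failure rate with $p$-step preview then exceeds that of a clairvoyant with a fixed positive margin by at most $C\theta^p$. Examples show that neither exponential order can be improved.

**Index Terms.** Preview control, safety, nonlinear systems, stochastic systems, model predictive control.

## I. Introduction

Cameras, lidars and forecasts let a controller see disturbances before they act. Using a longer preview costs computation, so a designer needs to know how much safety is lost by ignoring the distant future.

Liu and Ozay [1] call this loss the *safety regret*. They take the maximal robust controlled invariant set $C_{max,p}$ of the system augmented with $p$ previewed disturbances and project it onto the state space. For linear systems with convex constraints, under stabilizability and interior-point assumptions, they prove that the projection converges exponentially in $p$.

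That theorem has three limits. Its proof depends on convexity, which excludes obstacles and nonlinear dynamics. The projection retains a state as soon as one favorable preview makes it safe, so it does not compare two controllers on the same disturbances. Finally, some $C_{max,p}$ must be nonempty, which fails under Gaussian noise.

The direct nonconvex extension is false. A vehicle may have to choose between two lanes long before it can see which one will be blocked. Section VI-B gives a system that a clairvoyant keeps safe with a margin, although every $C_{max,p}$ is empty.

In this work, we show that the exponential law returns when the disturbances are random. We compare a controller with the clairvoyant on the same disturbance sequence, conditionally on the clairvoyant being able to stay safe. The role of convexity is taken by *reset words*: short disturbance sequences across which all earlier safe decisions become equivalent. Our contributions are as follows.

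- We construct reset words for additive disturbances, under controllability, regularity and nondegeneracy assumptions. These cover analytic control-affine systems with injective dynamics, one controllable linearization, polytopic input bounds and obstacles of any regular shape (Section III).
- For these systems, when the disturbance density is bounded below on a suitable compact set, we prove that the safety regret decays exponentially in $p$, with no margin (Section IV-A).
- For any bounded i.i.d. disturbance, of any dimension, we prove an exponential law against a clairvoyant with a positive margin, assuming controllability along safe trajectories (Section IV-B).
- In the setting of Section IV-A, we obtain a recursive feasibility guarantee for model predictive control (MPC) with an arbitrary cost and no terminal set (Section V).
- We show by examples that the exponential order is optimal in both settings (Section VI).

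### A. Related Works

The closest works are [1] and its predecessor [2], which gives bounds on $C_{max,p}$ for nonlinear systems but no rate. Lookahead in finite games is studied in [3], [4], against a worst-case opponent. Our two-lane example adapts a familiar construction from those games.

For linear-quadratic costs, the benefit of further preview decays exponentially [5], [6]. Convergence of $H_\infty$ performance to its noncausal value is shown in [7]. Constrained nonlinear MPC is analyzed in [8] under assumed perturbation bounds and recursive feasibility. Feasibility without terminal constraints is treated in [9] for systems without disturbances. Safety probabilities without preview are characterized in [10], and [11] combines finite predictions with worst-case guarantees beyond them. We are not aware of an earlier rate for the conditional safety probability or the failure rate of nonlinear systems with preview.

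Several ideas come from other fields. A reset word is the analogue, for control relations, of a subrectangular matrix product in filtering [12], and it provides a forecast horizon in the sense of [13]. Inserting a pattern into a conditioned random sequence goes back to Kesten [14]. Section IV-B combines finite abstractions [15] with a variant of the magic words of symbolic dynamics [16]. The new steps are the construction of reset words for continuous systems and their use to bound the value of preview.

**Notation:** $B(x,r)$ is the open Euclidean ball. For $z=(x,u)$, we write $\pi(z)=x$. A *word* is a finite sequence of disturbances, called its *letters*. The distance $|w-w'|$ between two words of equal length is the largest distance between corresponding letters.

## II. Preliminaries

### A. Discrete-time systems with preview

Consider
$$
x(t+1)=F(x(t),u(t),d(t)), \tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $F$ continuous. The safe set $S\subseteq\mathbb R^{n+m}$ is nonempty and compact, and $X=\pi(S)$. A trajectory is *safe for $T$ steps* if $(x(t),u(t))\in S$ for $t<T$ and $x(T)\in X$.

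We write $x\xrightarrow{w}x'$ if some safe trajectory leads from $x$ to $x'$ under the word $w$. For $R\subseteq X$, let $R\cdot w$ be the set of all such $x'$ with $x\in R$.

A controller with *$p$-step preview* chooses $u(t)$ as a Borel function of $x(0)$ and $d(0),\dots,d(t+p-1)$.

### B. Safety regret

Let the disturbances be random. Denote by $V_p(x,T)$ the supremum, over controllers with $p$-step preview, of the probability of being safe for $T$ steps from $x$. Denote by $V_\infty(x,T)$ the probability that a trajectory safe for $T$ steps from $x$ exists. This is the safety probability of the clairvoyant.

**Definition 1.** The *safety regret*, defined when $V_\infty(x,T)>0$, and the *failure rate* are
$$
r_p(x,T)=1-\frac{V_p(x,T)}{V_\infty(x,T)},\qquad
\lambda_p(x)=\limsup_{T\to\infty}\,-\frac1T\log V_p(x,T).
$$
The second formula also defines $\lambda_\infty(x)$.

Thus $r_p$ is the least probability of a failure, given that failure was avoidable. We use a ratio because $V_\infty(x,T)$ may itself decay exponentially in $T$. A bound on $V_\infty-V_p$ would then say nothing about failure rates. Clearly $\lambda_p\ge\lambda_\infty$.

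### C. Necessary definitions

**Definition 2.** A controller with $p$-step preview is *predictive* if it always applies the first input of a plan that is safe for as many of the next $p$ steps as possible.

Any rule may be used to choose among such plans. Borel predictive controllers exist by measurable selection, since the sets of safe plans are compact and have a closed graph.

**Definition 3.** A word $w$ is a *reset word* if $x\xrightarrow{w}x'$ and $y\xrightarrow{w}y'$ imply $x\xrightarrow{w}y'$.

The next lemma says that a predictive controller loses nothing while a reset word is in view.

**Lemma 1.** *Suppose that $d(0),\dots,d(T-1)$ admits a safe trajectory from $x(0)$. Suppose also that, whenever $t+p<T$, the word $d(t+1),\dots,d(t+p-1)$ contains a reset word as a consecutive subword. Then, under every predictive controller, each $x(t)$ with $t\le T$ has a safe continuation to time $T$. In particular, the controller is safe for $T$ steps.*

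*Proof.* We use induction on $t$. Let $y$ be a safe continuation from $x(t)$, where $t<T$. If $t+p\ge T$, the chosen plan is safe at least until time $T$, so $x(t+1)$ has a safe continuation.

Otherwise the plan is safe for $p$ steps. It therefore crosses a reset word occupying times $s,\dots,s'-1$, with $s\ge t+1$. By Definition 3, its state at time $s$ can be led safely to $y(s')$. Follow the plan until $s$, then this connection, and then $y$. ∎

**Lemma 2.** *Let $\xi_1,\dots,\xi_J\in\{0,1\}$ satisfy $\mathbb P(\xi_i=1\mid\xi_1,\dots,\xi_{i-1})\ge c$ for each $i$. The probability that no $k$ consecutive $\xi_i$ all vanish is at least $(1-(1-c)^k)^J$.*

*Proof.* Generate the $\xi_i$ in order from independent uniform variables. This couples them with independent Bernoulli($c$) variables $\beta_i\le\xi_i$. Each of the at most $J$ events that a given window of length $k$ contains some $\beta_i=1$ is increasing and has probability $1-(1-c)^k$. By Harris' inequality [17], the probability of an intersection of increasing events is at least the product of their probabilities. ∎

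## III. The Structure of Safe Trajectories Under Additive Disturbances

In this section and Section IV-A, the system is
$$
x(t+1)=f(x(t),u(t))+d(t),\qquad d(t)\in\mathbb R^n, \tag{2}
$$
with $f$ of class $C^1$.

### A. Assumptions

**Assumption 1.** The set $S$ is the closure of its interior. If $(x,u)\in S$ and $x_j\to x$ in $X$, then there are $u_j\to u$ with $(x_j,u_j)\in S$.

This holds for $S=X\times U$ whenever each factor is the closure of its interior. It also holds for full-dimensional convex polytopes.

For a tuple $\zeta=(z_0,\dots,z_{N-1})\in S^N$, put $A_t=\partial_xf(z_t)$ and $B_t=\partial_uf(z_t)$. Call $\zeta$ *regular* if every $z_t$ is interior to $S$ and
$$
\operatorname{rank}\,[\,A_{N-1}\cdots A_1B_0,\ \dots,\ A_{N-1}B_{N-2},\ B_{N-1}\,]=n. \tag{3}
$$

**Assumption 2.** For some $N\ge1$, the regular tuples are dense in $S^N$.

**Assumption 3.** At least one of the following holds.

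(a) For some $\nu\ne0$, the minimizers of $\langle\nu,f(z)\rangle$ over $z\in S$ have only finitely many distinct state components.

(b) The map $f$ is affine and $S$ is a convex polytope.

Assumptions 2 and 3 can be checked without computing reachable or invariant sets.

**Proposition 1.** *Let Assumption 1 hold.*

*(i) If $f$ is real analytic on $\mathbb R^{n+m}$ and $(\partial_xf,\partial_uf)$ is a controllable pair at one point, then Assumption 2 holds with $N=n$.*

*(ii) Suppose that $f$ is affine in $u$, that $S=X\times U$ with $U$ a convex polytope, and that $f(\cdot,v)$ is injective on $X$ for each vertex $v$ of $U$. Then Assumption 3 holds.*

*(iii) For any $f$, the map $f(x,u)+Lx$ satisfies Assumption 3 for almost every matrix $L$.*

### B. Reset words

The following theorem is the main structural result. Reset words exist, and any two states are connected by a set of reset words of uniformly positive volume.

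**Theorem 1.** *Let Assumptions 1–3 hold and put $\ell=2N+4$. There are an open set $\mathcal W$ of reset words of length $\ell$ and a radius $r>0$ such that, for all $x,x'\in X$, the set*
$$
\{w\in\mathcal W:\ x\xrightarrow{w}x'\}
$$
*contains a ball of radius $r$.*

The construction uses two nearly fatal disturbances. The first leaves only a small cluster of states alive. The second can be survived from a few small clusters, and no other state adds anything to what survives. Between the two we place a word chosen so that each of these later clusters is either reachable in full from every state of the first cluster, or not reachable at all. The set of states that survives the whole sequence is then independent of the starting state, provided that it is nonempty.

## IV. Quantifying the Value of Preview

### A. Convergence without a margin

Let $K=\{x-f(z):x\in X,\ z\in S\}$. This compact set contains every letter that occurs along a safe trajectory of (2).

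**Assumption 4.** For each $j\ge1$ there is $\rho_j>0$ with the following property. Take any $T$ and any $j$ consecutive letters among $d(0),\dots,d(T-1)$. Their conditional law, given the other $T-j$ letters, dominates $\rho_j$ times Lebesgue measure on $K^j$, almost surely on the event that those other letters lie in $K$.

For i.i.d. disturbances, it suffices that the density be bounded below on $K$. The assumption also covers stationary Gaussian first-order autoregressions with nonsingular innovation covariance. There the conditional laws are Gaussian, with bounded means and finitely many possible covariances.

**Theorem 2.** *Let system (2) satisfy Assumptions 1–4 and put $\ell=2N+4$. There is $\theta\in(0,1)$ such that, for all $p>2\ell$, $x\in X$ and $T\ge1$, every predictive controller with $p$-step preview is safe for $T$ steps from $x$ with probability at least*
$$
\bigl(1-\theta^{\,p-2\ell}\bigr)^{T/\ell}\;V_\infty(x,T). \tag{4}
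$$
*All predictive controllers are safe on one common event of at least this probability.*

*Proof.* Let $c$ be the smaller of $1/2$ and $\rho_\ell$ times the volume of a ball of words of length $\ell$ and radius $r$, with $r$ from Theorem 1. Put $\theta=(1-c)^{1/\ell}$.

Let $E$ be the event that a trajectory safe for $T$ steps from $x$ exists. By Theorem 1, $E$ contains an open subset of $K^T$. Hence $\mathbb P(E)>0$ by Assumption 4.

Divide the first $J\ell$ letters into $J=\lfloor T/\ell\rfloor$ blocks of length $\ell$. Let $\xi_i=1$ if block $i$ belongs to $\mathcal W$, and $\xi_i=0$ otherwise. Fix $i$, and let $\mathcal F$ be the $\sigma$-field generated by the letters among $d(0),\dots,d(T-1)$ outside block $i$.

Let $H\in\mathcal F$ be the event that both of the following hold:

- the letters before the block admit a safe trajectory from $x$;
- the letters after the block admit a safe trajectory from some state of $X$.

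Then $E\subseteq H$, and on $H$ all letters outside the block lie in $K$.

Fix these letters in $H$. Let $y$ be the end of a safe trajectory before the block, and $y'$ the start of a safe trajectory after it. By Theorem 1, a ball of radius $r$ consists of words $w\in\mathcal W$ with $y\xrightarrow{w}y'$. This ball lies in $K^\ell$. If block $i$ falls in it, then $E$ occurs and $\xi_i=1$. Assumption 4 gives
$$
\mathbb P(E\cap\{\xi_i=1\}\mid\mathcal F)\ \ge\ c\,\mathbf 1_H\ \ge\ c\,\mathbb P(E\mid\mathcal F). \tag{5}
$$
The variables $\xi_1,\dots,\xi_{i-1}$ are $\mathcal F$-measurable. So (5) shows that the hypothesis of Lemma 2 holds under $\mathbb P(\cdot\mid E)$.

Put $k=\lfloor p/\ell\rfloor-1\ge1$. Conditionally on $E$, every $k$ consecutive blocks include a reset word with probability at least
$$
(1-(1-c)^k)^J\ \ge\ (1-\theta^{\,p-2\ell})^{T/\ell}.
$$
Any $p-1$ consecutive letters among $d(0),\dots,d(T-1)$ contain $k$ consecutive complete blocks. Lemma 1 now gives (4). ∎

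**Corollary 1.** *Under the assumptions of Theorem 2, for all $p>2\ell$, $x\in X$ and $T\ge1$,*
$$
r_p(x,T)\le\frac T\ell\,\theta^{\,p-2\ell},\qquad
\lambda_\infty(x)\le\lambda_p(x)\le\lambda_\infty(x)-\frac1\ell\log\bigl(1-\theta^{\,p-2\ell}\bigr).
$$

*Proof.* The regret is zero for $T\le p$. For $T>p$, apply Bernoulli's inequality to (4). Taking logarithms in (4) gives the bound on $\lambda_p$. ∎

For i.i.d. disturbances, Theorem 1 gives $V_\infty(x,T)\ge c^{\lceil T/\ell\rceil}$. Thus $\lambda_\infty$ is finite and $\lambda_p-\lambda_\infty=O(\theta^p)$. Over a mission of length $T$, a preview of order $\log(T/\varepsilon)$ gives regret at most $\varepsilon$. The controller need not know $T$, $\mathcal W$ or the disturbance law.

**Remark 1.** The reset words of Theorem 1 use large disturbances. When the noise is small, the resulting $\theta$ is very close to one, and (4) may become informative only for previews longer than a typical lifetime. Theorem 2 establishes the form of the decay and is not a numerical design rule.

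### B. Arbitrary bounded disturbances

Assumption 4 excludes disturbances that are confined to a small set or act through a few channels, as in the examples of [1]. We now return to the general system (1). We allow any bounded i.i.d. law, and in exchange we require the clairvoyant to keep a margin.

**Assumption 5.** The map $F$ is $C^1$, and the disturbances are i.i.d. with values in a compact set $D$. For some $N\ge1$, the derivative of $x(N)$ with respect to $(u(0),\dots,u(N-1))$ has rank $n$ along every trajectory that is safe for $N$ steps and has disturbances in $D$.

For $\delta>0$, let $S^\delta=\{z:B(z,\delta)\subseteq S\}$. Let $V^\delta_\infty$ and $\lambda_\infty^\delta$ be the clairvoyant's safety probability and failure rate for the safe set $S^\delta$.

**Theorem 3.** *Let Assumption 5 hold. Fix $x\in X$ and $\delta>0$ with $\lambda_\infty^\delta(x)<\infty$. There are $b,C>0$, $\theta\in(0,1)$ and $p_0$ with the following property. For each $p\ge p_0$, one controller with $p$-step preview is safe in $S$ for $T$ steps from $x$ with probability at least*
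$$
b\,\exp\bigl(-(\lambda_\infty^\delta(x)+C\theta^p)\,T\bigr)\qquad\text{for all }T\ge1. \tag{6}
$$
*In particular, $\lambda_p(x)\le\lambda_\infty^\delta(x)+C\theta^p$.*

The constants may depend on $x$, $\delta$ and the disturbance law. The most useful case is the one in which the clairvoyant never fails.

**Corollary 2.** *Let Assumption 5 hold. Suppose that, for some $\delta>0$, every disturbance sequence in $D$ admits a trajectory from $x$ that remains in $S^\delta$. Then there are $b'>0$ and $\theta\in(0,1)$ such that, for all large $p$, some controller with $p$-step preview has a mean time to failure of at least $b'\theta^{-p}$.*

*Proof.* Here $\lambda_\infty^\delta(x)=0$. Sum (6) over $T\ge1$. ∎

Corollary 2 applies even when every $C_{max,p}$ is empty.

**Remark 2.** Theorem 3 is false with $\delta=0$. Take $F=2x+u+d$, with $d$ uniform on $\{-1,1\}$, and
$$
S=([-1,1]\times\{0\})\cup(\{5\}\times[-12,-8]),\qquad x(0)=5.
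$$
The first input selects $x(1)\in[-1,1]$, and all later inputs must vanish. The clairvoyant stays safe by choosing $x(1)=-\sum_{j\ge1}2^{-j}d(j)$. However, a given $x(1)$ is safe for at most two words $d(1),\dots,d(T-1)$. Hence $V_p(5,T)\le2^{1+p-T}$. So $\lambda_\infty=0$, while $\lambda_p\ge\log2$ for every $p$.

## V. Model Predictive Control with Preview

At time $t$, consider the problem
$$
\begin{aligned}
\min\ \ &J_t(x_{0:p},u_{0:p-1})\\
\text{s.t.}\ \ &x_0=x(t),\qquad x_{j+1}=f(x_j,u_j)+d(t+j),\\
&(x_j,u_j)\in S\quad(0\le j<p),\qquad x_p\in X.
\end{aligned}\tag{7}
$$
The costs $J_t$ are arbitrary. Recursive feasibility is usually enforced by requiring $x_p$ to lie in a robust controlled invariant set, as in [1]. Under Gaussian noise there is no such set. The next result bounds the risk of running (7) as it stands.

**Corollary 3.** *Let Assumptions 1–4 hold, and let $T\ge p>2\ell$ and $x(0)\in X$. Suppose that the first input of a feasible point of (7) is applied whenever (7) is feasible. Given that a trajectory safe for $T$ steps exists, (7) is feasible at all times $0,\dots,T-p$ with probability at least $(1-\theta^{\,p-2\ell})^{T/\ell}$.*

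*Proof.* While (7) is feasible, the controller acts as a predictive controller. On the event in Theorem 2, Lemma 1 gives each $x(t)$ a safe continuation to time $T$. For $t\le T-p$, this continuation is feasible for (7). ∎

The guarantee does not require optimality. It is enough that the solver find a feasible point whenever one exists.

## VI. Examples

### A. One-dimensional system

Let $x^+=x/2+u+d$, with $S=[-10,10]\times[-1,1]$ and independent standard Gaussian disturbances. Assumptions 1–4 hold. We show that no controller has a regret that decays faster than exponentially.

Take $x(0)=0$ and $T=p+1$. Consider the event that $|d(t)|\le1$ for all $t<p$. It has probability $\alpha^p$, where $\alpha=\mathbb P(|d(0)|\le1)$. On this event, all admissible inputs keep $|x(t)|\le4$ for $t\le p$.

Put $\mu=\sum_{t<p}2^{t-p}d(t)$, so that $|\mu|\le1$. The clairvoyant is safe if and only if
$$
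|\mu+d(p)|\le12-2^{-p}.
$$
A controller with $p$-step preview chooses $u(0)$ without knowing $d(p)$. It can be safe only if
$$
|\mu+2^{-p}u(0)+d(p)|\le12-2^{1-p}.
$$
The second interval for $d(p)$ lies in the first and is shorter by $2^{1-p}$. Both lie in $[-13,13]$. With $\varphi$ the Gaussian density, we obtain
$$
r_p(0,p+1)\ \ge\ 2\varphi(13)\,(\alpha/2)^p .
$$

### B. Choosing a lane

Let $x_1^+=u_1$ and $x_2^+=u_2+d$. The disturbances are independent. Each equals $0$ with probability $q\in(0,1)$ and equals each of $\pm1$ with probability $(1-q)/2$.

The two lanes are $I_+=[1,3]$ and $I_-=[-3,-1]$. A pair $(x,u)$ is safe if $|u_2|\le1/4$ and one of the following holds:

- $|x_2|\le1/4$, and $x_1$ and $u_1$ lie in the same lane;
- $|x_2-1|\le1/4$, $x_1\in I_+$, and $u_1$ lies in either lane;
- $|x_2+1|\le1/4$, $x_1\in I_-$, and $u_1$ lies in either lane.

Thus a nonzero disturbance blocks one lane, and the lane can be changed only at such a moment. Assumption 5 holds with $N=1$.

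Start at $x(0)=(2,1)$. The clairvoyant takes $u_2=0$ and sets $u_1(t)$ to twice the first nonzero entry of $d(t),d(t+1),\dots$. If there is none, it keeps its lane. This trajectory stays in $S^{1/4}$, so $\lambda_\infty=\lambda_\infty^{1/4}=0$.

A controller with $p$-step preview fails if $d(t)=\dots=d(t+p-1)=0$ and $d(t+p)$ blocks the lane of $u_1(t)$. An adversary can always arrange this, so $C_{max,p}=\emptyset$ for every $p$.

Under the random law, this event has conditional probability $(1-q)q^p/2$ in each of the successive intervals of length $p+1$. Together with Theorem 3, this gives, for large $p$,
$$
\frac{(1-q)\,q^p}{2(p+1)}\ \le\ \lambda_p\ \le\ C\theta^p .
$$
The decay is therefore exponential and no faster. Moreover $\theta\ge q$, so the base in Theorem 3 cannot be chosen independently of the disturbance law.

### C. Unicycle among obstacles

Let the state be $(y_1,y_2,\psi)$ and the input be $(v,\omega)$, constrained to a nondegenerate box $U$. For a sampling time $\tau>0$, put
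$$
f=(y_1+\tau v\cos\psi,\ \ y_2+\tau v\sin\psi,\ \ \psi+\tau\omega).
$$
Let $X\subset\mathbb R^3$ be any nonempty compact set that is the closure of its interior, and let $S=X\times U$.

The map $f$ is analytic, affine in the input and injective in the state. Its linearization is controllable wherever $v\ne0$. By Proposition 1, Theorem 2 and Corollary 3 apply under nondegenerate additive Gaussian noise. This holds for every such obstacle layout, including layouts with dead ends or disconnected free space.

## VII. Conclusion

We proved that the value of distant preview decays exponentially for two classes of controllable nonlinear systems with nonconvex constraints and random disturbances. Under Assumptions 1–4, the comparison is with the clairvoyant on the same safe set, and it holds for every predictive controller. Under Assumption 5, the disturbance law is any bounded i.i.d. law, and the comparison is with a clairvoyant that keeps a margin.

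Two questions remain. We do not know whether the margin can be removed for regular safe sets and disturbances that have a density on a small bounded set. We also do not determine the optimal base $\theta$.

## Appendix

We use the fact that a nonempty compact set $Y\subset\mathbb R^n$ has a point that is the unique maximizer over $Y$ of some nonzero linear functional. A point of $Y$ farthest from a fixed point outside $Y$ has this property.

### A. Proof of Proposition 1

(i) Repeating the given point $n$ times yields a tuple at which some $n\times n$ minor of the matrix in (3) is nonzero. This minor is analytic on $\mathbb R^{(n+m)n}$, so its zero set is nowhere dense. The claim follows because $S^n$ is the closure of its interior.

(ii) Choose $\nu\ne0$ such that $\langle\nu,\cdot\rangle$ has a unique minimizer $y$ on $f(S)$. Let $(x,u)$ minimize $\langle\nu,f\rangle$ over $S$. The affine function $\langle\nu,f(x,\cdot)\rangle$ also attains its minimum over $U$ at a vertex $v$. Hence $f(x,v)=y$. Each vertex allows at most one such $x$.

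(iii) Fix $\nu\ne0$. The function
$$
\beta\mapsto\min_{z\in S}\bigl(\langle\nu,f(z)\rangle+\langle\beta,\pi(z)\rangle\bigr)
$$
is finite and concave, and hence differentiable almost everywhere. The state component of any minimizer is a supergradient, so it is unique at points of differentiability. Take $\beta=L^{\mathsf T}\nu$. ∎

### B. Proof of Theorem 1

**Step 1: steering along a regular tuple.** For $\zeta=(z_0,\dots,z_{N-1})\in S^N$ and $x'\in X$, define the word
$$
e(\zeta,x')=\bigl(\pi(z_1)-f(z_0),\ \dots,\ \pi(z_{N-1})-f(z_{N-2}),\ x'-f(z_{N-1})\bigr).
$$
It leads safely from $\pi(z_0)$ to $x'$ along $\zeta$.

If $\zeta$ is regular, there is $r_\zeta>0$ such that, for all $x',x''\in X$,
$$
\max\{|x-\pi(z_0)|,\ |x''-x'|,\ |e-e(\zeta,x')|\}<r_\zeta
\quad\Longrightarrow\quad x\xrightarrow{e}x''. \tag{8}
$$
To see this, regard $f(x(N-1),u(N-1))$ as a $C^1$ function of the initial state, the first $N-1$ letters and the $N$ inputs. Along $\zeta$, its derivative in the inputs is the matrix in (3).

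By the implicit function theorem, if the initial state and these letters are near their nominal values, then any value near $f(z_{N-1})$ is attained by inputs near the nominal ones. All state-input pairs then remain in the interior of $S$. The required value is $x''$ minus the last letter of $e$, which is within $2r_\zeta$ of $f(z_{N-1})$. Thus $r_\zeta$ can be chosen independently of $x'$.

**Step 2: a letter that localizes the next state.** Choose $\mu\ne0$ such that $\langle\mu,\cdot\rangle$ has a unique maximizer $x^*$ on $X$. Let $z^*$ minimize $\langle\mu,f\rangle$ on $S$, and put $d^*=x^*-f(z^*)$. If $z\in S$ and $x'=f(z)+d\in X$, then
$$
\langle\mu,x'\rangle\ge\langle\mu,x^*\rangle+\langle\mu,d-d^*\rangle .
$$
By compactness, for each $\eta>0$ there is $\varepsilon>0$ such that
$$
|d-d^*|<\varepsilon\quad\Longrightarrow\quad X\cdot d\subseteq B_*:=X\cap B(x^*,\eta). \tag{9}
$$

**Step 3: a letter for which only a few preceding states matter.** Under Assumption 3(a), take $\nu$ from that assumption, and let $x^1,\dots,x^k$ be the state components of the minimizers. Under Assumption 3(b), take $\nu\neq0$ such that $\langle\nu,\cdot\rangle$ has a unique minimizer on $f(S)$. In that case put $k=1$, and let $x^1$ be the state component of any minimizer of $\langle\nu,f\rangle$ on $S$.

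In both cases, let $z^1\in S$ be a minimizer with $\pi(z^1)=x^1$. Let $x^\sharp$ maximize $\langle\nu,\cdot\rangle$ on $X$, and put $d^\sharp=x^\sharp-f(z^1)$. Write $B_i=X\cap B(x^i,\eta)$.

We claim that for each $\eta>0$ there is $\varepsilon>0$ such that
$$
|d-d^\sharp|<\varepsilon,\quad B_1\subseteq R\subseteq X
\quad\Longrightarrow\quad
R\cdot d=\Bigl(R\cap\bigcup_{i=1}^kB_i\Bigr)\cdot d. \tag{10}
$$
Indeed, if $z\in S$ and $f(z)+d\in X$, then
$$
\langle\nu,f(z)\rangle\le\langle\nu,f(z^1)\rangle+\langle\nu,d^\sharp-d\rangle. \tag{11}
$$
In case (a), compactness and (11) force $\pi(z)\in\bigcup_iB_i$ when $\varepsilon$ is small. This proves (10).

In case (b), they force $f(z)$ to be close to $f(z^1)$. Hoffman's bound [18] states that the distance from a point to a nonempty polyhedron is at most a constant times its constraint violation, with the constant depending only on the constraint matrix. Apply it to $z^1$ and $\{z'\in S:f(z')=f(z)\}$. This gives $z'\in S$ with $f(z')=f(z)$ and
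$$
|z'-z^1|\le C_H|f(z)-f(z^1)|,
$$
where $C_H$ depends only on $f$ and $S$. For small $\varepsilon$ we have $\pi(z')\in B_1$. Hence $X\cdot d=B_1\cdot d$, which again proves (10).

**Step 4: the word between the two letters.** For $1\le i\le k$, let $\mathcal C_i$ be the set of words $v$ of length $N+1$ with $x^*\xrightarrow{v}x^i$. It is compact and nonempty.

Let $\mathcal O_i$ be the set of such words $v$ for which there is $\eta>0$ with
$$
x\xrightarrow{v'}x'\qquad\text{for all }x\in X\cap B(x^*,\eta),\ \ x'\in X\cap B(x^i,\eta),\ \ |v'-v|<\eta .
$$
The set $\mathcal O_i$ is open and contained in $\mathcal C_i$.

It is also dense in $\mathcal C_i$. Every word of $\mathcal C_i$ has the form
$$
v=\bigl(\pi(z_0)-f(x^*,u),\ e(\zeta,x^i)\bigr),\qquad (x^*,u)\in S,\quad\zeta\in S^N .
$$
By Assumption 2, an arbitrarily small change of $\zeta$, and hence of $v$, makes $\zeta$ regular. By Assumption 1, every $x\in X$ near $x^*$ has an admissible input near $u$. Under a first letter near that of $v$, this input leads to a state near $\pi(z_0)$. Then (8) shows that $v\in\mathcal O_i$.

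Consequently each $\mathcal C_i\setminus\mathcal O_i$ is closed and nowhere dense. Since $\mathcal O_1$ is nonempty and open, we can fix
$$
v\in\mathcal O_1\setminus\bigcup_{i=1}^k(\mathcal C_i\setminus\mathcal O_i).
$$
Let $I=\{i:v\in\mathcal O_i\}$, so that $1\in I$. For $i\notin I$ we have $v\notin\mathcal C_i$.

The set of triples $(x,v',x')$ with $x\xrightarrow{v'}x'$ is compact. So, for $i\notin I$, it misses a neighborhood of $(x^*,v,x^i)$. We can therefore fix $\eta>0$ such that
$$
(\{x\}\cdot v')\cap\bigcup_{i=1}^kB_i=\bigcup_{i\in I}B_i
\qquad\text{for all }x\in B_*,\ \ |v'-v|<\eta. \tag{12}
$$
For this $\eta$, fix $\varepsilon>0$ satisfying (9) and (10).

**Step 5: the reset property.** Let $\mathcal W$ be the open set of words
$$
w=(d_1,\ d_2,\ v',\ d_3,\ e)
\quad\text{with}\quad
|d_2-d^*|<\varepsilon,\quad|v'-v|<\eta,\quad|d_3-d^\sharp|<\varepsilon,
$$
where the letter $d_1$ and the word $e$ of length $N$ are arbitrary. These words have length $2N+4$.

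By (9), every safe trajectory under $w$ lies in $B_*$ after the letter $d_2$. By (10) and (12), for every $x\in B_*$,
$$
\{x\}\cdot(v',d_3)=\Bigl(\bigcup_{i\in I}B_i\Bigr)\cdot d_3 .
$$
The right side does not depend on $x$.

Take two safe trajectories under $w$. We may follow the first through $d_2$, reach the state that the second occupies after $d_3$, and then follow the second. Thus $w$ is a reset word.

**Step 6: connecting any two states.** By Assumption 1, both $S$ and $X$ are the closures of their interiors. Choose $z^\flat\in\operatorname{int}S$ near $z^*$ and $x^\flat\in\operatorname{int}X$ near $x^*$ such that
$$
|x^\flat-f(z^\flat)-d^*|<\varepsilon/2 .
$$
By Assumption 2, choose a regular tuple $\zeta$ whose first entry satisfies $|\pi(z_0)-x^\sharp|<\varepsilon/2$. These choices do not depend on the states to be connected.

Given $x,x'\in X$, take any $u$ with $(x,u)\in S$, and put
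$$
w_0=\bigl(\pi(z^\flat)-f(x,u),\ \ x^\flat-f(z^\flat),\ \ v,\ \ \pi(z_0)-f(z^1),\ \ e(\zeta,x')\bigr).
$$
Let $|w-w_0|<r$ with $r<\min\{\varepsilon/2,\eta,r_\zeta\}$. Then $w\in\mathcal W$. If $r$ is small enough, the following trajectory under $w$ is safe.

1. Apply $u$. The next state is within $r$ of $\pi(z^\flat)$.
2. Apply the input component of $z^\flat$, which is admissible because $z^\flat$ is interior to $S$. The next state is near $x^\flat$, and hence in $X$. By (9), it lies in $B_*$.
3. Use (12) to reach $x^1$ in $N+1$ steps.
4. Apply the input component of $z^1$. The next state is within $r$ of $\pi(z_0)$.
5. Use (8) to reach $x'$.

The restrictions on $r$ involve only $z^\flat$, $x^\flat$, $\zeta$, $\varepsilon$ and $\eta$. They are therefore independent of $x$ and $x'$. ∎

### C. Proof of Theorem 3

**Step 1: a finite model.** The trajectories that are safe in $S^\delta$ for $N$ steps, with disturbances in $D$, form a compact set. By Assumption 5, the implicit function theorem and compactness, there is $\eta>0$ with the following property. If such a trajectory leads from $y$ to $y'$ under $w$, then $g\xrightarrow{w}g'$ safely in $S$ for all $g,g'\in X$ within $\eta$ of $y$ and $y'$, respectively.

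Let $G\subseteq X$ be a finite $\eta$-net of $X$ containing $x$. Divide time into blocks of length $N$. To the word $w_j$ of block $j\geq1$ associate the relation
$$
M_j=\{(g,g')\in G\times G:\ g\xrightarrow{w_j}g'\}.
$$
The $M_j$ are i.i.d. and take finitely many values. Call the values of positive probability *symbols*. For $R\subseteq G$, let $RM$ be the image of $R$ under $M$, and put $R_j=\{x\}M_1\cdots M_j$.

Rounding a trajectory in $S^\delta$ to $G$ at the block boundaries gives
$$
\mathbb P(R_j\ne\emptyset)\ge V_\infty^\delta(x,jN). \tag{13}
$$

The controller works as follows. At each block boundary it sees $p'=\lfloor p/N\rfloor$ relations. It finds a longest path in $G$ from its current state through these relations. It then realizes the first edge by a safe input sequence, chosen by a Borel selection.

**Step 2: a change of measure.** Consider the transition matrix of $R_j$, restricted to the nonempty sets that can be reached from $\{x\}$ with positive probability. By (13), its spectral radius $\rho\le1$ satisfies
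$$
\rho\ge e^{-N\lambda_\infty^\delta(x)}>0 .
$$
By the Perron–Frobenius theorem, the restriction of this matrix to some irreducible class $\mathcal K$ has spectral radius $\rho$ and a positive right eigenvector $h$. Fix a sequence of $j_0\ge0$ symbols that sends $\{x\}$ to some $R^0\in\mathcal K$. Let $b_0>0$ be its probability.

Call a sequence of symbols *legal from* $R\in\mathcal K$ if all successive images of $R$ stay in $\mathcal K$. Define a law $\mathbb Q$ on sequences legal from $R^0$ as follows. At the set $R$, a symbol $M$ with $RM\in\mathcal K$ has probability
$$
\frac{\mathbb P(M)\,h(RM)}{\rho\,h(R)} .
$$
These probabilities sum to one, so every legal sequence can be extended. The factors $h$ telescope along a sequence. Hence every set $\mathcal E$ of legal sequences of length $j$ satisfies
$$
\mathbb P(\mathcal E)\ge\gamma\rho^{\,j}\,\mathbb Q(\mathcal E),\qquad\gamma=\frac{\min h}{\max h}. \tag{14}
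$$

**Step 3: resolving sequences.** Call $R'\subseteq G$ *persistent at* $R\in\mathcal K$ if no sequence legal from $R$ sends $R'$ to the empty set. Persistence is preserved when both sets are advanced by a legal sequence.

For each $R\in\mathcal K$ there is a legal sequence $\omega_R$ after which the image of every subset of $G$ is either empty or persistent. To build it, go through the finitely many subsets in turn. If the current image of a subset is neither empty nor persistent, append a legal sequence that sends it to the empty set. Subsets already treated keep their status.

Extend all the $\omega_R$ to a common length $L\ge1$. Divide a legal sequence into segments of length $L$. Call a segment *resolving* if it equals $\omega_R$, where $R$ is the image of $R^0$ at its start. Since $\mathcal K$ is finite, there is $c\in(0,1)$ such that each segment is resolving with $\mathbb Q$-probability at least $c$, given the earlier segments.

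Put $k=\lfloor(p'-j_0)/L\rfloor-1$. Choose $p_0$ so that $k\ge1$ and $(1-c)^k\le1/2$ for $p\ge p_0$. Let $\mathcal G$ be the event that:

- the fixed sequence of $j_0$ symbols occurs first;
- it is followed by $JL$ symbols that are legal from $R^0$;
- every $k$ consecutive segments among these $J$ include a resolving one.

By independence, (14) and Lemma 2,
$$
\mathbb P(\mathcal G)\ge b_0\,\gamma\,\rho^{JL}\,(1-(1-c)^k)^J. \tag{15}
$$

**Step 4: safety on $\mathcal G$.** We show by induction that the controller's state at each block boundary has a path in $G$ through all the remaining symbols up to number $j_0+JL$. This holds initially, because $R_{j_0+JL}\in\mathcal K$ is nonempty.

If all the remaining symbols are in view, a longest visible path crosses them, so its first edge preserves the claim.

Otherwise the chosen path crosses all $p'$ visible symbols. By the choice of $k$, the visible symbols after the first contain a complete resolving segment. Let $g$ be the end of the first edge of the path. The image of $\{g\}$ at the end of that segment is nonempty, and so it is persistent. The symbols after the segment are legal, so this image never becomes empty. Thus $g$ has the required path.

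The controller is therefore safe for $(j_0+JL)N$ steps on $\mathcal G$. Take $J=\lceil T/(NL)\rceil$ in (15), and use $1-s\ge e^{-2s}$ for $0\le s\le1/2$. This gives
$$
\mathbb P(\mathcal G)\ \ge\ \frac{b_0\gamma\rho^L}{2}\,
\exp\Bigl(-\lambda_\infty^\delta(x)\,T-\frac{2(1-c)^k}{NL}\,T\Bigr).
$$
With $\theta=(1-c)^{1/(NL)}$, the factor $(1-c)^k$ is at most a constant times $\theta^p$. This proves (6). ∎
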